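# A Sharp Negative-Transfer Exponent for Spectral Embedding in Small Cohorts under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** External knowledge can improve the spectral embedding of a small cohort, but it can also make it worse than principal component analysis (PCA). We determine, to exponential order, how much worst-case harm an improvement requires. We observe a $p\times n$ matrix of fixed rank in standard Gaussian noise, with $n=o(p/\log p)$, together with a knowledge subspace of arbitrary alignment. The risk may exceed that of PCA by at most $e^{-p\alpha}$ at every signal, where $0\le\alpha\le(\log p)/10$. For signals whose squared singular values lie between a constant multiple of $p$ and $p^3$, with ratio at most $\sqrt p$, the outcome is decided by an explicit log-determinant $\mathcal I$. If $\mathcal I$ is below $\alpha$ by a fixed amount, no such estimator improves on PCA to first order uniformly over signals with the same spectrum and alignment. If $\mathcal I$ is above $\alpha$ by a fixed amount, one explicit estimator attains the best first-order risk available without any constraint. In rank one, with strong and exactly shared signal, we also show that rules which revert to PCA after rejecting the knowledge attain only a vanishing fraction of the optimal exponent.

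## 1 Introduction

Electronic health records of a rare-disease cohort contain thousands of clinical concepts but few patients. It is therefore attractive to borrow concept embeddings from a larger population. These embeddings may misrepresent the disease under study, so an analyst needs to know how much damage borrowing can do.

To state the problem, let $Y=X+Z\in\mathbb R^{p\times n}$, where $X$ has rank $r$ and left singular matrix $U$. Let $W_0\in\mathbb R^{p\times d}$ be a knowledge matrix. Huang, Xia, Ma and Cai (2026) estimate $U$ by SENT, which discards the directions of $W_0$ that are far from the PCA subspace and projects onto the rest. They allow mixed alignment between $U$ and $W_0$, and their no-negative-transfer guarantee bounds the error by a constant multiple of the PCA rate.

That guarantee leaves two questions open. First, it permits a risk several times that of PCA. *How small can the worst-case excess over PCA be for a method that actually benefits from the knowledge?* Second, returning to PCA looks like the safest response to knowledge that fails a screen. *Is it?*

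We answer these questions for Gaussian noise, fixed rank and $n=o(p/\log p)$, under the signal conditions in Assumption 2.

- **A sharp threshold for transferability.** We identify an index $\mathcal I$, which can be written in terms of the principal angles and the nonseparability matrix of Huang et al. If a fixed fractional gain over PCA is possible and $\mathcal I\le(\log p)/10$, its least worst-case harm is $\exp\{-p\mathcal I+o(p)\}$. A small gain and the largest first-order gain have the same exponent.

- **An estimator that attains the threshold.** Given a budget $e^{-p\alpha}$ with $0\le\alpha\le(\log p)/10$, the estimator respects it at every rank-$r$ signal once $p$ is large. It needs neither the spectrum nor the alignment.

- **Rejected knowledge should still be used.** In rank one, with exact sharing and $\ell=\lambda_1/p\to\infty$, $\ell\le p^{1/5}$, every useful screening rule has harm at least $(C\log\ell)^{-p}$. The optimum is $\ell^{-(p-d)/2}e^{O(p)}$.

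The main tool is a finite-sample Stein inequality for the $\sin\Theta$ loss. It shows that a tiny adjustment of PCA earns a small gain at the signals for which a screen is liable to err. Gaussian isoperimetry then shows that this gain pays for the errors.

Section 1.1 discusses earlier work. Section 2 defines the model and the index, Section 3 gives the estimator, and Section 4 states the results. Section 5 concludes. All proofs are in the Supplement.

### 1.1 Related work

Earlier guarantees for spectral transfer are of two kinds. Li et al. (2024), Huang et al. (2026) and Ma et al. (2026) give rates up to constants, and the last paper also proves minimax optimality and analyzes cross-validation. James–Stein estimators of eigenvectors and eigenspaces improve on PCA in the limit along given sequences of signals (Shkolnik, 2022; Goldberg and Kercheval, 2023; Yoon and Jung, 2024; Seong, Hong and Jung, 2026). These papers allow more general noise than we do, but neither kind of guarantee determines the worst-case excess risk. Our shrinkage step applies the rule of Efron and Morris (1972) in two blocks. For small $d$ it is a version of the James–Stein subspace estimator, and we claim no novelty for that step.

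Optimizing performance under a cap on maximum risk goes back to Hodges and Lehmann (1952) and Bickel (1983, 1984). Our lower bound uses a change of measure in the spirit of Brown and Low (1996), with the standard description of Bayes subspace estimators (Besson, Dobigeon and Tourneret, 2011).

For a normal mean in at least three dimensions, superharmonic shrinkage gives gains with no harm (Stein, 1981), and pretest estimators are inadmissible (Sclove, Morris and Radhakrishnan, 1972). On compact spaces shrinkage can fail (McCormack and Hoff, 2022). Our Stein inequality draws on integration by parts over spheres (Fourdrinier, Strawderman and Wells, 2018) and on matrix superharmonicity (Matsuda and Strawderman, 2022).

**Notation.** We write $\mathcal O_{p,r}$ for the $p\times r$ matrices with orthonormal columns, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. For rank-$r$ matrices, $\rho(A,B)=\|\sin\Theta(A,B)\|_F$ is the distance between their column spaces. Limits are taken as $p\to\infty$. Constants may depend on $r$ and on the constants in the hypotheses.

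## 2 Matrix Denoising with a Budget for Negative Transfer

### 2.1 Model setup

We observe
$$Y=X+Z,\qquad X=U\Lambda^{1/2}V^\top=UF^\top,$$
where $Z$ has independent $N(0,1)$ entries, the rank $r$ is known, and $r<n\le p$. Put $L=\Lambda/p=\operatorname{diag}(\ell_1\ge\dots\ge\ell_r)$. Let $s_1\ge\dots\ge s_n$ be the singular values of $Y$, and let $\hat U,\hat V$ hold its leading $r$ singular vectors. Thus $\hat U$ is PCA.

Let $P_1$ be the projector onto $\operatorname{span}(W_0)$ and let $P_2=I-P_1$, with ranks $d_1=d$ and $d_2=p-d$. We take $1\le d\le p/2$, since otherwise the two projectors can be exchanged. For an estimator $\tilde U=\tilde U(Y,W_0)$, define
$$R(\tilde U,X)=\mathbb E_X\rho^2(\tilde U,U),\qquad \Delta(\tilde U,X)=R(\tilde U,X)-R(\hat U,X).$$
Its *negative transfer* is
$$\mathrm{NT}(\tilde U)=\sup_{\operatorname{rank}X=r}\Delta(\tilde U,X).$$

Let $G$ be the group of orthogonal matrices that commute with $P_1$. The signals $gX$, $g\in G$, have the same spectrum and the same alignment with the knowledge. To exclude lucky guesses of $U$, we measure performance by
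$$\bar R(\tilde U,X)=\sup_{g\in G}R(\tilde U,gX).$$

### 2.2 The transferability index and nonseparability

Set
$$\kappa_1=(d-4r)_+/p,\qquad \kappa_2=1-\kappa_1,\qquad A_k=L^{1/2}U^\top P_kUL^{1/2}.$$
Thus $\kappa_k=d_k/p+O(1/p)$. Any term with a factor $\kappa_k=0$ is read as zero. The *transferability index* is
$$\mathcal I=\frac12\log\det(I+L)-\sum_{k=1}^2\frac{\kappa_k}{2}\log\det\Big(I+\frac{A_k}{\kappa_k}\Big).\tag{2.1}$$
It is nonnegative by concavity, because $A_1+A_2=L$. We also define
$$R_0=\operatorname{tr}(I+L)^{-1},\qquad R_*=\sum_{k=1}^2\kappa_k\operatorname{tr}\{L^{-1}A_k(A_k+\kappa_kI)^{-1}\}.$$
These will be the first-order risks of PCA and of the best unconstrained estimator.

Suppose that $W_0=W\in\mathcal O_{p,r_W}$ with $r_W\le r$, so that $\kappa_1=0$. Following Huang et al., write $U^\top P_1U=Q_1\cos^2\Theta\,Q_1^\top$, where $\Theta=\operatorname{diag}(\theta_j)$ holds the principal angles and $[Q_1\ Q_2]$ is orthogonal. Put $\Lambda_{ij}=Q_i^\top\Lambda Q_j$. Their nonseparability parameter is $\delta=\|\Lambda_{12}\|$. Sylvester's determinant identity and block inversion give
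$$e^{-2\mathcal I}=\det\Big[\sin^2\Theta+p\cos\Theta\,\big\{pI+\Lambda_{11}-\Lambda_{12}(pI+\Lambda_{22})^{-1}\Lambda_{21}\big\}^{-1}\cos\Theta\Big].$$

**Example 1 (One-to-one alignment).** If the $j$th knowledge direction overlaps only with the $j$th signal direction, then
$$e^{-2\mathcal I}=\prod_{j\le r_W}\Big(\sin^2\theta_j+\frac{p\cos^2\theta_j}{p+\lambda_j}\Big).$$
The angles enter through a product, whereas SENT screens the sum $\sum_j\sin^2\theta_j$.

**Example 2 (Mixed alignment).** If $r=2$, $r_W=1$ and $\gamma=\sin\theta_1$, then
$$e^{-2\mathcal I}=\gamma^2+\frac{(1-\gamma^2)\,p}{p+\Lambda_{11}-\delta^2/(p+\Lambda_{22})}.$$
With the angle and the diagonal blocks fixed, stronger mixing lowers $\mathcal I$.

## 3 Spectral Embedding under a Budget

### 3.1 Step I: Measuring the evidence

For $A\in\mathbb R^{p\times r}$ of rank $r$, define
$$\phi(A)=\frac12\log\det(A^\top A)-\sum_k\frac{\kappa_k}2\log\det(A^\top P_kA/\kappa_k).$$
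This depends only on $\operatorname{span}(A)$, and $\phi(\hat U)$ is finite almost surely. With $M_k=\hat U^\top P_k\hat U$, the gradient of $\phi$ at $\hat U$ is
$$\Gamma=\hat U-\sum_k\kappa_kP_k\hat UM_k^{-1}.$$
Direct multiplication and the inequality $\log x\le x-1$ give
$$\hat U^\top\Gamma=0,\qquad \Gamma^\top\Gamma=\sum_k\kappa_k^2M_k^{-1}-I,\qquad \|\Gamma\|_F^2\ge2\phi(\hat U).\tag{3.1}$$

We estimate $\mathcal I$ by a truncated version of $\phi$. Write $\sigma_i(A)$ for the singular values of $A$, and put
$$j_\kappa(A)=\frac\kappa2\sum_{i=1}^r\log_+\frac{\sigma_i(A)^2}{\kappa},\qquad J(A)=j_1(A)-\sum_kj_{\kappa_k}(P_kA).$$
Each summand of $j_\kappa$ is 1-Lipschitz in $\sigma_i$. Hence
$$|J(A)-J(B)|\le3r\|A-B\|,\qquad J(A)\le\phi(A)\quad\text{if }A^\top A\succeq I.\tag{3.2}$$

### 3.2 Step II: Embedding estimation

Let $T_\kappa$ replace each nonzero singular value $s$ of a matrix by $(s-\kappa/s)_+$. Given $\alpha\ge0$, set
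$$\eta=(\log p)^{-1/20},\qquad a=p-p^{9/10},\qquad \psi(x)=\min\{1,e^{a(x-\alpha-2\eta)}\}.$$

> **Algorithm 1.** Input: $Y$, $W_0$, $r$, $\alpha$.
>
> 1. *Shrink.* Set $H=Y\hat V/\sqrt p$ and $H^{\rm s}=T_{\kappa_1}(P_1H)+T_{\kappa_2}(P_2H)$.
> 2. *Adjust PCA.* Let $\mathcal S=\{s_1^2\le4\min(\sqrt p\,s_r^2,p^3)\}$ and $w=1_{\mathcal S}\,\psi(\phi(\hat U))$. Set $U^{\rm a}=\hat U+p^{-8}w\Gamma$.
> 3. *Test.* Let $\mathcal A$ be the event that all of the following hold:
>    - (A1) $J(H)\ge\alpha+3\eta$;
>    - (A2) $s_r^2\ge(1+\eta)p$, $\ s_{r+1}^2\le(1+\eta/2)p$, and $s_1^2\le2\min(\sqrt p\,s_r^2,p^3)$;
>    - (A3) $H^{\rm s}$ has rank $r$ and $\rho^2(H^{\rm s},\hat U)\ge\eta p/s_r^2$.
> 4. *Return* $\hat U_\alpha$, an orthonormal basis of $\operatorname{span}(H^{\rm s})$ on $\mathcal A$ and of $\operatorname{span}(U^{\rm a})$ otherwise.

The numerical exponents are chosen to keep the proofs short. They are not tuning recommendations.

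## 4 Theoretical Results

### 4.1 Finite-sample results

A standard Bayes argument shows that some negative transfer is unavoidable.

**Proposition 4.1.** *If $\mathrm{NT}(\tilde U)\le0$, then $\tilde U$ and $\hat U$ have the same span for almost every $Y$.*

The next inequality is the basis of the upper bound. Let $P_\perp=I-UU^\top$ and $\Sigma=\hat U^\top P_\perp\hat U$. Let $\mathcal F$ be the $\sigma$-field generated by $U^\top\hat U$ and $s_1,\dots,s_n$. We choose $\hat V$ as a function of $Y^\top Y$, which fixes the signs in $\hat U$.

**Proposition 4.2 (Stein inequality).** *Let $p\ge16r$ and $q=p-(3r+1)/2$. Let $f\ge0$ be Lipschitz and piecewise $C^1$, vanish for large arguments, and satisfy $f'\le af$ for some $a\ge0$. Write $\phi=\phi(\hat U)$. For every $X$ of rank $r$, on the event $\Sigma\succ0$,*
$$q\,\mathbb E\big[f(\phi)\langle\Gamma,P_\perp\hat U\rangle\mid\mathcal F\big]\le\mathbb E\big[f(\phi)\{16r\operatorname{tr}\Sigma-(p-16r-a)\operatorname{tr}(\Sigma\Gamma^\top\Gamma)\}\mid\mathcal F\big].$$

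The first-order change in loss along $\Gamma$ is $2\langle\Gamma,P_\perp\hat U\rangle$. The inequality thus allows the step length to grow almost as fast as $e^{p\phi}$ while the main term stays negative.

### 4.2 The threshold for transferability

**Assumption 1 (Small cohort).** The rank $r$ is fixed and $n\log p/p\to0$.

**Assumption 2 (Signal strength).** For a fixed $c_0>0$, we have $\ell_r\ge c_0$ and $\ell_1\le\min(\sqrt p\,\ell_r,\ p^2)$.

Assumption 2 concerns only the signal at which a gain is sought. The supremum defining NT still runs over all signals of rank $r$. No separation between the $\ell_j$ is required, and the principal angles and $\delta$ are unrestricted. Under both assumptions, $R(\hat U,X)=(1+o(1))R_0$ by Lemma S.1.

**Theorem 4.3 (Lower bounds).** *Suppose Assumptions 1 and 2 hold.*

*(a) Every estimator satisfies $\bar R(\tilde U,X)\ge R_*-o(R_0)$.*

*(b) If $\bar R(\tilde U,X)\le(1-c)R_0$ for a fixed $c>0$, then $\mathrm{NT}(\tilde U)\ge\exp\{-p\mathcal I-o(p)\}$.*

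**Theorem 4.4 (Upper bounds).** *Suppose Assumption 1 holds and $0\le\alpha\le(\log p)/10$.*

*(a) For all large $p$, $\mathrm{NT}(\hat U_\alpha)\le e^{-p\alpha}$.*

*(b) If $X$ satisfies Assumption 2 and $\mathcal I\ge\alpha+4\eta$, then $\bar R(\hat U_\alpha,X)=R_*+o(R_0)$.*

**Corollary 4.5.** *Suppose Assumptions 1 and 2 hold, and fix $c>0$. For $0\le\alpha\le(\log p)/10$,*
$$\inf_{\mathrm{NT}(\tilde U)\le e^{-p\alpha}}\bar R(\tilde U,X)=\begin{cases}R_*+o(R_0),&\mathcal I\ge\alpha+c,\\ R_0+o(R_0),&\mathcal I\le\alpha-c,\end{cases}$$
*and $\hat U_\alpha$ attains both values. If $R_*\le(1-2c)R_0$ and $\mathcal I\le(\log p)/10$, then*
$$\inf\{\mathrm{NT}(\tilde U):\ \bar R(\tilde U,X)\le(1-c)R_0\}=\exp\{-p\mathcal I+o(p)\}.$$

The exponent does not depend on $c$. Settling for a smaller fixed gain therefore buys no additional safety on this scale.

### 4.3 The cost of discarding rejected knowledge

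Let $r=1$ and $\ell=\ell_1\to\infty$, so that PCA has error $(1+o(1))\ell^{-1/2}$. Call $\tilde U$ a *screening rule* if, for a fixed $c_W$, it returns PCA whenever $\|P_2\hat U\|>c_W\ell^{-1/2}$. It may do anything otherwise. SENT with this calibration is a screening rule.

**Theorem 4.6.** *Suppose Assumption 1 holds, $r=1$, $U\in\operatorname{span}(W_0)$, $\ell\to\infty$ and $\ell\le p^{1/5}$. Every screening rule with $\bar R(\tilde U,X)\le(1-c)R_0$, for a fixed $c>0$, satisfies*
$$\mathrm{NT}(\tilde U)\ge(C\log\ell)^{-p}$$
*for large $p$. In contrast, for $\alpha=\mathcal I-4\eta$,*
$$\bar R(\hat U_\alpha,X)=\{d/p+o(1)\}R_0,\qquad \mathrm{NT}(\hat U_\alpha)\le(C/\ell)^{(p-d)/2}.$$

**Remark.** In this setting, if $d\le4$, replacing $U^{\rm a}$ by $\hat U$ turns Algorithm 1 into a screening rule, by (3.2). The adjustment therefore cannot be dropped, even though it carries the factor $p^{-8}$.

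## 5 Conclusion and Discussion

Under our assumptions, knowledge can be used within the budget $e^{-p\alpha}$ when $\mathcal I$ exceeds $\alpha$, and it gives no first-order gain when $\mathcal I$ falls short. Mixed alignment enters this criterion through a Schur complement. In the rank-one setting of Theorem 4.6, attaining the boundary requires using knowledge that a screen would reject.

The main results are asymptotic, and we report no numerical study. Risks are determined up to $o(R_0)$, so we do not obtain the finer rate when $R_*\ll R_0$. The cases $n\asymp p$, growing rank and non-Gaussian noise remain open. The cap on $\alpha$ and the bound on $\ell_1/\ell_r$ are used to control the conditioning of $\Sigma$, and we do not know whether they are needed.

## Supplement: Proofs

### S1 Standard tools

Let $N$ be an $m\times n$ standard Gaussian matrix, and let $\Phi$ be the standard normal distribution function.

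- **(T1)** With probability at least $1-2e^{-t^2/2}$, $|\|Nv\|-\sqrt m|\le\sqrt n+t$ for all unit $v$ (Davidson and Szarek, 2001, Theorem II.13).
- **(T2)** If $m\ge n\ge2$, then $\mathbb P(\sigma_n(N)\le x)\le\{e\sqrt m\,x/(m-n+1)\}^{m-n+1}$ (Halko, Martinsson and Tropp, 2011, Proposition A.3).
- **(T3)** If $\mathbb P(N\in\mathcal B)=\Phi(-x)$, then the Frobenius 1-neighborhood $\mathcal B^+$ has probability at least $\Phi(1-x)$ (Borell, 1975). A change of variable gives $\Phi(1-x)\ge e^{x-1/2}\Phi(-x)$.
- **(T4)** If $\|Y'-Y\|\le(s_r-s_{r+1})/2$, then the leading right singular matrices satisfy $\|(I-\hat V\hat V^\top)\hat V'\|\le C\|Y'-Y\|/(s_r-s_{r+1})$ (Wedin, 1972).
- **(T5)** For independent $x,z\in\mathbb R^m$, differential entropy satisfies $e^{2h(x+z)/m}\ge e^{2h(x)/m}+e^{2h(z)/m}$ (Stam, 1959).
- **(T6)** Applying a real Lipschitz function that vanishes at zero to the singular values of a matrix is Lipschitz in Frobenius norm, with the same constant (Andersson, Carlsson and Perfekt, 2016). Thus $T_\kappa$ is 2-Lipschitz.

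We also use the Gaussian Poincaré inequality $\operatorname{Var}f(N)\le\mathbb E\|\nabla f(N)\|_F^2$ and the elementary bound
$$\rho(A,B)\le\|A-B\|_F/\sigma_r(A).\tag{S.1}$$
Except in the proofs of the two propositions, $p$ is taken sufficiently large.

### S2 Proof of Proposition 4.2

An orthogonal map that fixes $\operatorname{span}(U)$ pointwise preserves the law of $Y$ and the variables generating $\mathcal F$. Given $\mathcal F$, we therefore have
$$\hat U=UU^\top\hat U+\xi\Sigma^{1/2},$$
where $\xi$ is uniform on the manifold of orthonormal $r$-frames in $U^\perp$. This manifold has dimension $rq$, and we give it the Frobenius metric.

For a Lipschitz field $v$ with columns in $U^\perp$, let $\operatorname{div}v=\sum_i\langle E_i,Dv[E_i]\rangle$, where $(E_i)$ is an orthonormal tangent basis. Then
$$\mathbb E\operatorname{div}v=q\,\mathbb E\langle v,\xi\rangle.\tag{S.2}$$
Indeed, by the divergence theorem the left side is minus the expected inner product of $v$ with the mean curvature vector. That vector is normal, so it equals $\xi S$ with $S$ symmetric. Invariance under left and right rotations forces $S$ to be a constant multiple of $I$. Taking $v=\xi$ identifies the constant.

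Let $v=P_\perp\Gamma\Sigma^{1/2}$. This is the Euclidean gradient of $\phi$ with respect to $\xi$, and $\langle v,\xi\rangle=\langle\Gamma,P_\perp\hat U\rangle$. Writing $v_{\rm tan}$ for its tangential part,
$$\operatorname{div}\{f(\phi)v\}=f(\phi)\operatorname{div}v+f'(\phi)\|v_{\rm tan}\|_F^2\le f(\phi)\{\operatorname{div}v+a\operatorname{tr}(\Sigma\Gamma^\top\Gamma)\}.\tag{S.3}$$

It remains to bound $\operatorname{div}v$. For a tangent vector $E$, put $E'=E\Sigma^{1/2}$. Let $N_k=P_k\hat UM_k^{-1/2}\in\mathcal O_{p,r}$ and $\operatorname{sym}B=(B+B^\top)/2$. Differentiating the formula for $\Gamma$ gives
$$\langle E,Dv[E]\rangle=\|E'\|_F^2-\sum_k\kappa_k\Big\{\|P_kE'M_k^{-1/2}\|_F^2-2\|\operatorname{sym}(N_k^\top E'M_k^{-1/2})\|_F^2\Big\}.$$
We bound the traces of the first and third quadratic forms by summing over a basis of all of $\mathbb R^{p\times r}$. This gives at most $p\operatorname{tr}\Sigma$ and $2r\operatorname{tr}(\Sigma M_k^{-1})$, respectively. The tangent space contains every matrix whose columns are orthogonal to both $U$ and $\xi$. So the second form has trace at least $(d_k-2r)\operatorname{tr}(\Sigma M_k^{-1})$.

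Whenever $\kappa_k>0$, we have $d_k-4r\ge(p-16r)\kappa_k$, using $\kappa_2\ge1/2$. By (3.1),
$$\operatorname{div}v\le p\operatorname{tr}\Sigma-(p-16r)\operatorname{tr}\{\Sigma(\Gamma^\top\Gamma+I)\}.$$
Finally, $\phi\to\infty$ as any $M_k$ with $\kappa_k>0$ becomes singular. Hence $f(\phi)v$, extended by zero, is Lipschitz. Combining (S.2), (S.3) and the last display proves the result. ∎

### S3 Behavior under typical noise

Put $\zeta=\eta^4$. Let $\Pi$ be the projector onto $\operatorname{span}(P_1U,P_2U)$. It commutes with each $P_k$ and has rank at most $2r$. Define
$$\mathcal N=\big\{\|\Pi Z\|\le\zeta^2\sqrt p,\quad \|Z^\top P_kZ/p-\kappa_kI\|\le\zeta^2\ \text{ for }k=1,2\big\}.$$
Assumption 1 gives $\sqrt{n/p}=o(\zeta^2)$. Thus (T1) gives $\mathbb P(\mathcal N^c)\le e^{-\sqrt p}$ for every $X$.

**Lemma S.1.** *The following hold on $\mathcal N$, uniformly over all $X$ of rank $r$.*

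*(a) We have $s_{r+1}^2\le(1+2\zeta^2)p$ and $s_j/\sqrt p=\sqrt{1+\ell_j}+O(\zeta)$ for $j\le r$. Moreover, $J(H)=\mathcal I+O(\zeta)$.*

*(b) Suppose $\ell_r\ge\eta/2$ and put $b=1+\ell_r$. Then $H^{\rm s}$ has rank $r$, and*
$$\rho^2(\hat U,U)=R_0+O(\eta^3/b),\qquad \rho^2(H^{\rm s},U)=R_*+O(\eta^3/b),$$
$$R_0-R_*\ge(\ell_r/b)\,\rho^2(H^{\rm s},\hat U)-O(\eta^3/b).$$

Note that $1/b\le R_0\le r/b$.

*Proof.* We first approximate $H$ by a matrix with exact orthogonality relations. Let $Z_0=(I-\Pi)Z/\sqrt p$, so that $Z_0^\top P_kZ_0=\kappa_kI+O(\zeta^2)$. For a unit vector $v\perp\hat V$,
$$\|Yv\|^2\le s_{r+1}^2\le\|Z\|^2\le(1+2\zeta^2)p.$$
Since $Xv\perp Z_0v$ and $\|Z_0v\|^2=1+O(\zeta^2)$, it follows that $\|Xv\|=O(\zeta\sqrt p)$.

Take a polar decomposition $V^\top\hat V=DO$, with $D\succeq0$ and $O$ orthogonal. Then
$$\|L^{1/2}(I-D)\|\le\|L^{1/2}(I-D^2)\|\le\|X(I-\hat V\hat V^\top)\|/\sqrt p=O(\zeta).$$
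Replace the singular values of $P_kZ_0\hat VO^\top$ by $\sqrt{\kappa_k}$, staying in the range of $P_k(I-\Pi)$. There is room to do so because $d_k>4r$ when $\kappa_k>0$. Let $E_*$ be the sum of the two resulting matrices, and put $H_*=UL^{1/2}+E_*$. Then
$$U^\top P_kE_*=0,\qquad E_*^\top P_kE_*=\kappa_kI,\qquad HO^\top=H_*+O(\zeta).\tag{S.4}$$
In particular, $H_*^\top P_kH_*=A_k+\kappa_kI$ and $J(H_*)=\mathcal I$. Part (a) follows from Weyl's inequality and (3.2).

For (b), let $\Pi_0$ and $\Pi_*$ be the projectors onto $\operatorname{span}(H_*)$ and $\operatorname{span}(P_1H_*,P_2H_*)$. By (S.4), $T_{\kappa_k}(P_kH_*)$ is the projection of $UL^{1/2}$ onto $\operatorname{span}(P_kH_*)$. Shrinking $H_*$ therefore produces $H_*^{\rm s}=\Pi_*UL^{1/2}$. Also,
$$U^\top\Pi_*U\succeq U^\top\Pi_0U=L(I+L)^{-1},$$
$$\|P_k(I-\Pi_*)U\|_F^2=\kappa_k\operatorname{tr}\{L^{-1}A_k(A_k+\kappa_kI)^{-1}\}.\tag{S.5}$$
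Hence $\rho^2(H_*,U)=R_0$ and $\rho^2(H_*^{\rm s},U)=R_*$, and
$$R_0-R_*=\|(I-\Pi_0)\Pi_*U\|_F^2\ge(\ell_r/b)\,\rho^2(H_*^{\rm s},H_*).$$

We have $\sigma_r(H_*)=\sqrt b$ and $\sigma_r(H_*^{\rm s})\ge\ell_r/\sqrt b\ge\eta\sqrt b/3$. By (T6), (S.1) and (S.4), $H^{\rm s}$ has rank $r$, and both $\rho(H,H_*)$ and $\rho(H^{\rm s},H_*^{\rm s})$ are $O(\eta^3/\sqrt b)$. All distances among $U$, $H_*$ and $H_*^{\rm s}$ are $O(b^{-1/2})$. The triangle inequality gives (b). ∎

### S4 Proof of Theorem 4.4

Fix any $X$ of rank $r$. All bounds in Steps 1–3 are uniform in $X$.

**Step 1: the gain from the adjustment.** Let $\sigma=\lambda_{\min}(\Sigma)$, and define the $\mathcal F$-measurable event
$$\mathcal D=\{\sigma\ge p^{-3},\ \|\Sigma\|\le p^{4/5}\sigma\}.$$
Since $P_\perp\hat U=P_\perp Z\hat V\operatorname{diag}(s_1,\dots,s_r)^{-1}$,
$$\frac{\sigma_n(P_\perp Z)^2}{s_1^2}I\preceq\Sigma\preceq\frac{\|Z\|^2}{s_r^2}I.$$
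On $\mathcal S$, the event $\mathcal D$ therefore holds whenever $\sigma_n(P_\perp Z)^2\ge p^{3/4}$ and $\|Z\|^2\le p\log p$. By (T1) and (T2),
$$\mathbb P(\mathcal S\setminus\mathcal D)\le p^{-p/9}.\tag{S.6}$$

If $\hat U^\top B=0$, then $\hat U+B$ has Gram matrix at least $I$. Consequently,
$$\rho^2(\hat U+B,U)\le\|P_\perp(\hat U+B)\|_F^2\le\rho^2(\hat U,U)+2\langle B,P_\perp\hat U\rangle+\|B\|_F^2.\tag{S.7}$$

Apply Proposition 4.2 with $f(x)=\psi(x)\min\{1,(m-x)_+\}$, which satisfies $f'\le af$. On $\mathcal D$, the expression in braces in that proposition is at most
$$\tfrac12p^{9/10}\sigma\big(\eta-\|\Gamma\|_F^2\big)\le\tfrac12p^{9/10}\sigma\big(\eta1_{\{\phi<\eta\}}-\tfrac12\|\Gamma\|_F^2\big),$$
where the second inequality uses (3.1). Also $\psi(\eta)=e^{-a(\alpha+\eta)}\le e^{-p\alpha}$. Take $B=p^{-8}f(\phi)\Gamma$ in (S.7). On $\mathcal D$, the conditional expected excess loss is at most
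$$p^{-8}e^{-p\alpha}-p^{-12}\,\mathbb E\big[f(\phi)\|\Gamma\|_F^2\mid\mathcal F\big].$$
Integrate over $\mathcal S\cap\mathcal D$ and let $m\to\infty$, using bounded convergence for the loss and monotone convergence for the last term. The loss is at most $r$, and $U^{\rm a}=\hat U$ off $\mathcal S$. With $K=\mathbb E[1_{\mathcal D}\,w\|\Gamma\|_F^2]$, we obtain
$$\Delta(U^{\rm a},X)\le-p^{-12}K+p^{-8}e^{-p\alpha}+rp^{-p/9}.\tag{S.8}$$
Since $\Delta\ge-r$, this also gives $K\le(r+1)p^{12}$.

**Step 2: acceptance under atypical noise is controlled by $K$.** Let $Y\in\mathcal A$ and $\|Y'-Y\|_F\le1$. By (A2), $Y'\in\mathcal S$. Put $O=\hat V^\top\hat V'$. By (A2) and (T4), $\|\hat V'-\hat VO\|\le C/(\eta\sqrt p)$. In the decomposition
$$Y'\hat V'=Y\hat VO+Y(I-\hat V\hat V^\top)\hat V'+(Y'-Y)\hat V',$$
the last two terms thus have norm at most $C/\eta$. Hence $\hat U'$ has the same span as $H''=Y'\hat V'O^{-1}/\sqrt p$, and $\|H''-H\|\le C/(\eta\sqrt p)=o(\eta)$.

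It follows that $\sigma_r(H'')\ge1$. By (3.2) and (A1),
$$\phi(\hat U')\ge J(H'')\ge\alpha+2\eta.$$
So $w=1$ and $\|\Gamma\|_F^2\ge\eta$ almost everywhere on $\mathcal A^+$. Together with (S.6), this gives $\mathbb P(\mathcal A^+)\le K/\eta+p^{-p/9}$.

Apply (T3) to $\mathcal B=\mathcal A\setminus\mathcal N$. Its probability is at most $e^{-\sqrt p}$, so $x\ge p^{1/4}$ there. Since $\mathcal B^+\subset\mathcal A^+$,
$$\mathbb P(\mathcal A\setminus\mathcal N)\le2e^{-p^{1/4}}\big(K/\eta+p^{-p/9}\big).\tag{S.9}$$

**Step 3: proof of (a).** On $\mathcal A\cap\mathcal N$, Lemma S.1(a) and (A2) give $\ell_r\ge\eta/2$, $s_r^2\le2pb$ and $b\le3p^2$. By Lemma S.1(b) and (A3),
$$\rho^2(\hat U,U)-\rho^2(H^{\rm s},U)\ge\frac{\eta^2}{6b}-O(\eta^3/b)\ge p^{-3}.$$
By (S.1), $\rho(U^{\rm a},\hat U)\le p^{-8}w\|\Gamma\|_F$. On the same event we therefore have
$$\rho^2(H^{\rm s},U)-\rho^2(U^{\rm a},U)\le-p^{-3}+2\sqrt r\,p^{-8}w\|\Gamma\|_F\le rp^{-13}w\|\Gamma\|_F^2.$$
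Use this bound on $\mathcal A\cap\mathcal N\cap\mathcal D$, and the bound $r$ on the rest of $\mathcal A$. With (S.6), (S.8) and (S.9),
$$\Delta(\hat U_\alpha,X)\le-K\Big(p^{-12}-rp^{-13}-\frac{2r}{\eta}e^{-p^{1/4}}\Big)+p^{-8}e^{-p\alpha}+3rp^{-p/9}.$$
The quantity in parentheses is positive, and $e^{-p\alpha}\ge p^{-p/10}$. This proves (a).

**Step 4: proof of (b).** Under the additional hypotheses, Lemma S.1 shows that (A1) and (A2) hold on $\mathcal N$. Whether or not (A3) holds, on $\mathcal N$ we have
$$\rho(\hat U_\alpha,H^{\rm s})\le\sqrt{2\eta/b}+p^{-8}w\|\Gamma\|_F.$$
Since $R_0\ge1/(2p^2)$,
$$\mathbb E\big[1_{\mathcal N\cap\mathcal D}\,\rho^2(\hat U_\alpha,H^{\rm s})\big]\le4\eta/b+2p^{-16}K=o(R_0).$$
The complement of $\mathcal N\cap\mathcal D$ has probability at most $e^{-\sqrt p}+p^{-p/9}=o(R_0)$. Lemma S.1(b) and the triangle inequality in $L^2$ give $R(\hat U_\alpha,X)=R_*+o(R_0)$. The bounds are the same for every $gX$, $g\in G$. ∎

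### S5 Proofs of the lower bounds

Given $X=UF^\top$, let $\pi$ be the law of $U'F'^\top$, where $U'$ is uniform on $\mathcal O_{p,r}$ and $F'$ is independent and uniform on the Frobenius sphere of radius $\|F\|_F$. It is supported on rank-$r$ signals almost surely. We use three laws for $Y$:

- under $\mathbb P_G$, the signal is $gX$ with $g$ uniform on $G$;
- under $\mathbb P_O$, it is $gX$ with $g$ uniform on the full orthogonal group;
- under $\mathbb P_\pi$, it is drawn from $\pi$.

Under these laws, $U$, $P_\perp$ and $\mathcal N$ refer to the realized signal.

**Proof of Proposition 4.1.** Let $P=UU^\top$. Under $\mathbb P_\pi$, integrating out $F'$ shows that the posterior density of $U$ is a strictly increasing function of $\operatorname{tr}(PYY^\top)$.

Work in an ordered eigenbasis $(\hat u_j)$ of $YY^\top$, with $s_j=0$ for $j>n$. Sign changes show that $\mathbb E_\pi[P\mid Y]$ is diagonal. Call its entries $\beta_j$. Exchanging coordinates $j<k$ changes $\operatorname{tr}(PYY^\top)$ by $-(s_j^2-s_k^2)(P_{jj}-P_{kk})$. Pairing each $P$ with its image gives $\beta_j\ge\beta_k$, strictly if $s_j>s_k$.

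For an estimator with projector $\tilde P$, the posterior excess loss over PCA is
$$\sum_{j\le r}\beta_j(1-\tilde P_{jj})-\sum_{j>r}\beta_j\tilde P_{jj}\ge(\beta_r-\beta_{r+1})\rho^2(\tilde U,\hat U).$$
Therefore
$$\mathrm{NT}(\tilde U)\ge\int\Delta(\tilde U,\cdot)\,d\pi\ge\mathbb E_\pi\big[(\beta_r-\beta_{r+1})\rho^2(\tilde U,\hat U)\big].\tag{S.10}$$
Since $s_r>s_{r+1}$ almost surely, the proposition follows. ∎

**Lemma S.2.** *Under Assumptions 1 and 2, uniformly over events $\mathcal B$ determined by $Y$,*
$$\mathbb P_O(\mathcal B)\le o(1)+e^{o(p)}\mathbb P_\pi(\mathcal B),\qquad \mathbb P_G(\mathcal B)\le o(1)+e^{p\mathcal I+o(p)}\mathbb P_\pi(\mathcal B).$$

*Proof.* A covering argument gives $\pi(\|F'-F\|_F\le p^{-2})\ge p^{-Cnr}$. If $\|Y\|_F\le p^2$, replacing $F$ by such an $F'$ changes the log-likelihood by at most 1. Hence
$$d\mathbb P_O/d\mathbb P_\pi\le e\,p^{Cnr}=e^{o(p)}\quad\text{on }\{\|Y\|_F\le p^2\}.$$
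This event has probability tending to one under $\mathbb P_O$ and $\mathbb P_G$. It remains to show that $\log(d\mathbb P_G/d\mathbb P_O)\le p\mathcal I+o(p)$ with $\mathbb P_G$-probability tending to one.

The ratio equals $m_G/m_O$, where $m_G$ and $m_O$ are the densities of $YV\in\mathbb R^{p\times r}$. Functions invariant under left rotations have the same law under both measures. Thus
$$\mathbb E_G\log(m_G/m_O)=h(m_O)-h(m_G).$$
Let $h_0=(pr/2)\log(2\pi e)$. Under $m_O$, each row has second moment $I+L$, so
$$h(m_O)\le h_0+\frac p2\log\det(I+L).$$

Under $m_G$, the two blocks $P_kYV$ are independent. A block with $\kappa_k=0$ has at least the entropy of its noise. Suppose $\kappa_k>0$. After a right rotation, the signal in block $k$ is a uniform frame with column $j$ scaled by $\sqrt{p\mu_j}$, where the $\mu_j$ are the eigenvalues of $A_k$.

Given the earlier columns of the frame and of the noise, signal column $j$ is uniform on a sphere in dimension $m+2=d_k-j+1$. Its projection onto $m$ of these coordinates is uniform on the ball of radius $\sqrt{p\mu_j}$. By data processing, (T5) and Stirling's formula, the conditional entropy of the observed column exceeds that of its noise by at least
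$$\frac m2\log\Big(1+\frac{p\mu_j}m\Big)-O(\log p)=\frac{p\kappa_k}2\log\Big(1+\frac{\mu_j}{\kappa_k}\Big)-O(\log p).$$
Here we used $m=p\kappa_k+O(1)$ and $\mu_j\le p^2$. The chain rule for entropy now gives
$$h(m_O)-h(m_G)\le p\mathcal I+O(\log p).$$

Finally, $\log(m_G/m_O)$ is $G$-invariant, so it has the same law under $\mathbb P_G$ as under the Gaussian law $\mathbb P_X$. Each of $\nabla\log m_G$ and $\nabla\log m_O$ is minus a posterior mean of $ZV$. Each therefore has second moment at most $pr$ under its own law and, by invariance, under $\mathbb P_X$. The Poincaré inequality bounds the variance of $\log(m_G/m_O)$ by $4pr$. Chebyshev's inequality completes the proof. ∎

**Proof of Theorem 4.3(b).** We first bound the posterior gap in (S.10). Fix a small $\epsilon>0$. Let $\mathcal M$ be the event that all $n$ squared singular values of both $Z$ and $P_\perp Z$ lie in $[(1-\epsilon)p,(1+\epsilon)p]$. By (T1), $\mathbb P_\pi(\mathcal M^c)\le e^{-c'p}$.

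We have $\|P_\perp\hat u_j\|^2=\|P_\perp Z\hat v_j\|^2/s_j^2$ for $j\le n$, and $s_{r+1}\le\|Z\|$. Hence
$$\beta_r-\beta_{r+1}\ge\frac{1-\epsilon}{1+\epsilon}-\frac{(1+\epsilon)p}{s_r^2}-2\,\mathbb P_\pi(\mathcal M^c\mid Y).$$
The event $\{\mathbb P_\pi(\mathcal M^c\mid Y)>\epsilon\}$ has $\mathbb P_\pi$-probability at most $e^{-c'p}/\epsilon$. By Lemma S.2 its $\mathbb P_O$-probability tends to zero. It is invariant under left rotations, so the same is true under $\mathbb P_G$.

By Lemma S.1, $s_r^2\ge(1+c_0/2)p$ on $\mathcal N$. Choosing $\epsilon$ small, we find a constant $c_1>0$ such that $\mathbb P_G(\beta_r-\beta_{r+1}\ge c_1)\to1$.

Let $\mathcal E=\{\rho^2(\tilde U,\hat U)\ge p^{-3}\}$. On $\mathcal N\setminus\mathcal E$, Lemma S.1 gives $\rho^2(\tilde U,U)\ge(1-o(1))R_0$, because $p^{-3}=o(R_0)$. The hypothesis on $\bar R$ thus forces $\mathbb P_G(\mathcal E)\ge c-o(1)$. Apply Lemma S.2 to $\mathcal E\cap\{\beta_r-\beta_{r+1}\ge c_1\}$ and use (S.10). This gives
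$$\mathrm{NT}(\tilde U)\ge\int\Delta(\tilde U,\cdot)\,d\pi\ge\exp\{-p\mathcal I-o(p)\}.\tag{S.11}$$
∎

**Proof of Theorem 4.3(a).** We bound the Bayes risk under $\mathbb P_G$. Let $\Pi_k$ be the projector onto the orthogonal complement of $\operatorname{span}(P_kYV)$ within the range of $P_k$. Its rank is at least $d_k-r$.

The posterior of $U$ is invariant under orthogonal maps of the range of either $\Pi_k$. Averaging $UU^\top$ over these maps removes the cross blocks and makes each of the two diagonal blocks scalar. A rank-$r$ projector captures at most the fraction $r/(d_k-r)$ of the trace of such a block. Consequently,
$$\bar R(\tilde U,X)\ge\sum_{k:\,\kappa_k>\eta}\Big(1-\frac r{d_k-r}\Big)\mathbb E_G\|\Pi_kU\|_F^2.$$

Let $E=ZV/\sqrt p$, so that $\Pi_kU=-\Pi_kEL^{-1/2}$. On $\mathcal N$, the construction of (S.4) with $V$ in place of $\hat VO^\top$ gives $E=E_*+O(\zeta)$. If $\kappa_k>\eta$, then $\sigma_r(P_kH_*)\ge\sqrt\eta$, so $\Pi_k=P_k(I-\Pi_*)+O(\zeta/\sqrt\eta)$. Since $\operatorname{tr}L^{-1}=O(R_0)$, the quantity $\|\Pi_kU\|_F^2$ equals (S.5) up to $o(R_0)$.

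A block with $\kappa_k\le\eta$ contributes at most $\eta\operatorname{tr}L^{-1}=o(R_0)$ to $R_*$. Summing over the blocks proves (a). ∎

**Proof of Corollary 4.5.** The first statement follows from Theorems 4.3 and 4.4. When $\mathcal I\le\alpha-c$, a fixed fractional gain along any subsequence would contradict Theorem 4.3(b), while the budget gives $\bar R(\hat U_\alpha,X)\le(1+o(1))R_0$.

In the second statement, the lower bound is Theorem 4.3(b). If $\mathcal I\ge4\eta$, the upper bound follows by taking $\alpha=\mathcal I-4\eta$. Otherwise, use $\operatorname{span}(H^{\rm s})$, completed to dimension $r$ if necessary. Its risk is $R_*+o(R_0)$ by Lemma S.1, and its negative transfer is at most $r=e^{-p\mathcal I+o(p)}$. ∎

**Proof of Theorem 4.6.** Here $A_1=\ell$ and $A_2=0$. Hence
$$R_*=\frac{\kappa_1}{\ell+\kappa_1},\qquad e^{-p\mathcal I}=\ell^{-(p-d)/2}e^{O(p)},\qquad 0\le\mathcal I-4\eta\le\frac{\log p}{10}.$$
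The claims about $\hat U_\alpha$ follow from Theorem 4.4.

Now let $\tilde U$ be a screening rule. Since $r=1$, every signal under $\pi$ has squared singular value $p\ell$. Put $x=\ell^{-1/2}\log\ell$. The variable $\|P_2U'\|^2$ has the Beta$((p-d)/2,\,d/2)$ law, so
$$\pi(\|P_2U'\|\le x)\le C^px^{p-d}.$$

At a signal with direction $U'$, we have $\rho(\hat U,U')\le(s_2+\|Z\|)/\sqrt{p\ell}\le2\|Z\|/\sqrt{p\ell}$. If $\|P_2U'\|>x$, the rule can therefore differ from PCA only when $\|Z\|\ge(\log\ell-c_W)\sqrt p/2$. By (T1), $\Delta\le\exp(-c'p\log^2\ell)$ at such signals.

Splitting the integral in (S.11) gives
$$\ell^{-(p-d)/2}e^{-Cp}\le C^px^{p-d}\,\mathrm{NT}(\tilde U)+\exp(-c'p\log^2\ell).$$
Since $\ell\to\infty$, the last term is eventually less than half of the left side. Rearranging yields $\mathrm{NT}(\tilde U)\ge(C\log\ell)^{-p}$. ∎
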